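# Domain Randomization for LQR Has Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization (DR) trains a controller by minimizing its average cost over a distribution of systems. Because the linear quadratic regulator (LQR) cost diverges at instability, one may expect that the optimal controller stabilizes every system in the support, and that enough samples recover its cost. We characterize the distributions for which this is true, with no bound on heterogeneity. Both properties hold for all Lipschitz families of systems and almost every admissible discount factor if and only if $\mathbb E\|\Theta-\theta_0\|^{-2}=\infty$ at every point $\theta_0$ of the support. Two uniformly randomized parameters pass this test, and three do not. With three or more, the optimum can lie on the stability boundary. If such an optimum is nondegenerate, the sample average controller almost surely has infinite DR cost for all large sample sizes, and its rescaled probability of instability has a Gamma limit. We prove that this happens for an inverted pendulum with random mass, length and motor gain, and that annealing the discount factor slightly past its target repairs it.

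## I. Introduction

Domain randomization is a standard way to make a controller trained in simulation tolerate model error [1]. The designer draws simulator parameters at random and minimizes the average cost. No stability constraint is imposed. The cost is relied upon to act as a barrier, since an unstable closed loop has infinite cost.

For finitely many systems this reasoning is correct. For a continuum of systems, the divergence can be integrated away. We therefore ask whether DR stabilizes the systems that it randomizes over. The answer depends on how many parameters are randomized.

### A. Related Work

*a) Domain Randomized LQR:* Hagood [2] used a bounded average $\mathcal H_2$ cost as a stability certificate for uncertain systems. In general, a finite average gives stability of almost every system and leaves marginal systems possible. Fujinami et al. [3] prove that policy gradient with discount annealing [4] minimizes a sample average of $M$ LQR costs, and that the excess DR cost is $O(M^{-1/2})$. They require the systems to be very close to one another. The extensions to stochastic gradients [5] and history-dependent policies [6] keep an assumption of this kind.

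Pasdar and Adib Yaghmaie [7] minimize over the gains that stabilize the whole support. Our examples show that this minimum need not be attained. Modares [8] enforces stability on the support through certificates, and reports a numerical instance in which the unconstrained solution violates it. We determine when the objective enforces stability by itself.

*b) Sampled Optimization:* Upper bounds on the infeasibility of sample average solutions appear in [9]–[11]. Campi and Garatti [12] obtain an exact Beta law for fully supported convex scenario programs. Our Gamma law is the large-sample form of theirs, but arises here in a nonconvex problem whose solution strictly stabilizes every sample.

The exponent two is also critical in likelihood estimation of an endpoint [13]. The mechanism in Section IV is analogous to condensation in random allocations [14] and deformed random matrices [15]. Our positive result combines Struwe's monotonicity trick [16] with a Hankel bound of the type given by Boyd and Doyle [17].

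### B. Contributions

- **Characterization:** We give a necessary and sufficient condition on the sampling distribution for DR to be robustly stabilizing and for its sample average approximation to be consistent (Theorem 1). With at most two parameters, this gives the $M^{-1/2}$ rate of [3] under simultaneous stabilizability alone, outside a null set of discount factors.
- **Condensation:** At a nondegenerate marginal optimum, a few extreme samples balance the gradient of all the others. We find their costs, the curvature they create, and the limit law of the probability of instability (Theorem 2).
- **Repair:** Training at a slightly larger discount factor restores consistency in every dimension. At a nondegenerate marginal optimum, the threshold for the increase is exactly $M^{-1/d}$, where $d$ is the number of parameters (Theorem 3).
- **Pendulum:** Both regimes occur for the undiscounted pendulum of [3] (Theorem 4).

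Small heterogeneity was introduced in [3] to obtain gradient domination. These results show that it also excludes a statistical failure that persists under exact optimization.

## II. Problem Formulation

Consider the system
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad u_t=Kx_t,$$
with $x_t\in\mathbb R^n$, independent noise $w_t\sim\mathcal N(0,I)$, and cost weights $Q\succeq I$ and $R=I$. The random parameter $\Theta$ has law $\nu$ with compact support $\mathcal S\subset\mathbb R^d$. A *family* is a choice of dimensions, of $Q$, and of Lipschitz maps $A,B$ on $\mathcal S$.

Write $F=F(K,\theta)=A(\theta)+B(\theta)K$. For $\gamma>0$, the LQR cost of the scaled system $(\sqrt\gamma A,\sqrt\gamma B)$ is
$$J(K,\theta\,|\,\gamma)=\sum_{t\ge0}\gamma^t\operatorname{tr}\big((F^t)^\top(Q+K^\top K)F^t\big).\tag{1}$$
We allow $\gamma>1$, and omit $\gamma$ when it equals one. The cost is nondecreasing in $\gamma$ and satisfies
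$$J\ge\|K\|_F^2,\qquad J\ge\sum_{t\ge0}\big(\gamma\rho(F)^2\big)^t.\tag{2}$$
It is finite and smooth in $(A,B,K,\gamma)$ where $\gamma\rho(F)^2<1$, and it is continuous as a map into $[0,\infty]$.

For independent samples $\theta_1,\theta_2,\ldots\sim\nu$, define
$$J_{DR}(K|\gamma)=\mathbb E J(K,\Theta|\gamma),\qquad J_{SA}(K|\gamma)=\frac1M\sum_{i=1}^MJ(K,\theta_i|\gamma).$$
By Fatou's lemma, $J_{DR}$ is jointly lower semicontinuous.

**Definition 1 (Robust and Marginal Gains).** Let $\bar\rho(K)=\max_{\theta\in\mathcal S}\rho(F(K,\theta))$. A gain is *robust* at $\gamma$ if $\gamma\bar\rho(K)^2<1$, and *marginal* if $\gamma\bar\rho(K)^2=1$. A discount factor is *admissible* if some gain is robust at it.

The admissible factors form an open interval starting at zero. If $\gamma\bar\rho(K)^2>1$, then $J_{DR}(K|\gamma)=\infty$.

At an admissible $\gamma$, both objectives attain finite minima by (2). Let $V(\gamma)=\min_KJ_{DR}(K|\gamma)$, and let $K_M(\gamma)$ be any measurably chosen minimizer of $J_{SA}(\cdot|\gamma)$. Since $J_{SA}$ has an open domain, its gradient vanishes at $K_M(\gamma)$.

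Gradients are taken with respect to $K$. We set $1/0=\infty$, and $C$ denotes a constant that depends on the problem but not on $M$.

## III. Robustness of the Optimum

Let $r(F)$ be the operator norm distance from $F$ to the complex matrices with spectral radius at least one. This function is 1-Lipschitz and vanishes exactly when $\rho(F)\ge1$. For stable $F$, the stability radius formula [18] reads $r(F)^{-1}=\max_{|z|=1}\|(I-zF)^{-1}\|$.

**Lemma 1 (Hankel Bound).** For every $F\in\mathbb R^{n\times n}$,
$$r(F)^{-2}\le4n\sum_{t\ge0}(t+1)\|F^t\|_F^2 .$$

*Proof.* If $\rho(F)\ge1$, both sides are infinite. Otherwise choose $|z|=1$ and unit vectors $a,b$ such that $r(F)^{-1}=|\sum_ty_t|$, where $y_t=z^ta^*F^tb$. The Hankel matrix $\Gamma=(y_{i+j})_{i,j\ge0}$ has rank at most $n$, and $\|\Gamma\|_F^2=\sum_t(t+1)|y_t|^2$.

The diagonal of $\Gamma$ lists the even terms of $y$, and its first superdiagonal lists the odd terms. Each of the two sums is bounded in modulus by the nuclear norm of $\Gamma$, which is at most $\sqrt n\|\Gamma\|_F$. ∎

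The series in Lemma 1 appears when the cost is differentiated in $\gamma$. At a minimizer, that derivative is controlled by
$$D(\gamma)=\liminf_{\gamma'\uparrow\gamma}\frac{\gamma V(\gamma)-\gamma'V(\gamma')}{\gamma-\gamma'} .$$
Since $\gamma V(\gamma)$ is monotone, $D(\gamma)$ is finite for almost every admissible $\gamma$.

**Lemma 2 (Implicit Robustness).** If $\gamma$ is admissible and $K$ minimizes $J_{DR}(\cdot|\gamma)$, then
$$\mathbb E\Big[r\big(\sqrt\gamma F(K,\Theta)\big)^{-2}\Big]\le4nD(\gamma).\tag{3}$$

*Proof.* For $\gamma'<\gamma$ we have $V(\gamma')\le J_{DR}(K|\gamma')$. Hence
$$\frac{\gamma V(\gamma)-\gamma'V(\gamma')}{\gamma-\gamma'}\ge\mathbb E\sum_{t\ge0}\frac{\gamma^{t+1}-\gamma'^{\,t+1}}{\gamma-\gamma'}\|F^t\|_F^2 .$$
As $\gamma'\uparrow\gamma$, the right side increases to $\mathbb E\sum_t(t+1)\gamma^t\|F^t\|_F^2$. Apply Lemma 1 to $\sqrt\gamma F$. ∎

Thus minimizing an average $\mathcal H_2$ cost controls a mean squared $\mathcal H_\infty$ norm. This requires no convexity and no assumption on the closed-loop eigenvalues.

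To pass to samples we use a version of Wald's consistency argument [19], proved in the appendix.

**Lemma 3 (Localization).** Let $\gamma$ be admissible, and let $O$ be an open set containing all minimizers of $J_{DR}(\cdot|\gamma)$. There is $\Delta>0$ such that, with probability at least $1-Ce^{-M/C}$,
$$\inf_{K\notin O}J_{SA}(K|\gamma)\ge V(\gamma)+\Delta .$$
Almost surely, this inequality holds and $K_M(\gamma)\in O$ for all large $M$.

The next lemma shows that the exponent in (3) cannot be increased.

**Lemma 4 (Scalar Obstruction).** Let $\phi:\mathcal S\to[0,\frac14]$ be Lipschitz, with $\min\phi=0$ and $\Lambda=\mathbb E\phi(\Theta)^{-2}<\infty$. Put $\epsilon=10^{-3}\Lambda^{-2}$ and
$$A=1+\epsilon-\phi,\qquad B=-\epsilon,\qquad Q=1.$$
Every $\gamma$ sufficiently close to one is admissible, and its unique DR minimizer is marginal. Moreover, almost surely $J_{DR}(K_M(\gamma)|\gamma)=\infty$ for all large $M$.

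*Proof.* Let $k_\gamma=1+(1-\gamma^{-1/2})/\epsilon$, and take $\gamma$ so close to one that $k_\gamma,\sqrt\gamma\in[\frac12,2]$. For a gain $k$, put $y=\sqrt\gamma\,(\phi+\epsilon(k-k_\gamma))$. Then $\sqrt\gamma F=1-y$, and
$$J=\frac{1+k^2}{y(2-y)}\qquad\text{when }0<y<2.$$
The gain $k_\gamma$ is marginal. Slightly larger gains are robust, and smaller gains have infinite DR cost.

For $k\in[k_\gamma,\sqrt{20\Lambda}]$ we have $\phi/2\le y\le1$, so $\phi/2\le y(2-y)\le1$. It follows that $J(k_\gamma,\theta|\gamma)\le10\phi^{-2}$, and that on this interval
$$\partial_kJ=\frac{2k}{y(2-y)}-\frac{2\sqrt\gamma\,\epsilon(1+k^2)(1-y)}{y^2(2-y)^2}\ge1-336\,\epsilon\Lambda\phi^{-2}.$$

Average over any probability measure under which $\phi^{-2}$ has mean at most $2\Lambda$. The resulting objective is at most $20\Lambda$ at $k_\gamma$. Its derivative is at least $0.3$ on the interval, and by (2) it exceeds $20\Lambda$ to the right of the interval. Taking the measure $\nu$ shows that $k_\gamma$ is the unique DR minimizer.

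By the strong law, the same argument applies to the empirical measure for all large $M$. All sampled values of $\phi$ are positive, so $J_{SA}$ is finite on both sides of $k_\gamma$ and has a positive derivative there. Hence $K_M(\gamma)<k_\gamma$. ∎

These lemmas combine into the characterization.

**Theorem 1 (Stabilizing Distributions).** For a compactly supported distribution $\nu$, the following are equivalent.

1. $\mathbb E\|\Theta-\theta_0\|^{-2}=\infty$ for every $\theta_0\in\mathcal S$.
2. For every family and almost every admissible $\gamma$, all minimizers of $J_{DR}(\cdot|\gamma)$ are robust.
3. For every family and almost every admissible $\gamma$, $J_{DR}(K_M(\gamma)|\gamma)\to V(\gamma)$ almost surely.

*Proof.* Assume statement 1, and let $D(\gamma)<\infty$. If a minimizer $K$ is not robust, then $r(\sqrt\gamma F(K,\theta))$ vanishes at some $\theta_0\in\mathcal S$. It is then at most $C\|\theta-\theta_0\|$, which contradicts (3). This proves statement 2.

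The robust gains form an open set on which $J_{DR}(\cdot|\gamma)$ is continuous. So statement 2 implies statement 3 by Lemma 3.

If statement 1 fails at $\theta_0$, apply Lemma 4 with $\phi$ a small multiple of $\|\theta-\theta_0\|$. Statements 2 and 3 then fail on an interval of discount factors. ∎

**Corollary 1 (Critical Dimension).** Let $\nu$ have a bounded density $p\ge p_0>0$ on $\mathcal S=[0,1]^d$.

(a) If $d\ge3$, statements 2 and 3 fail for a scalar family that is affine in $\theta$.

(b) Let $d\le2$, and let $\gamma$ be admissible with $D(\gamma)<\infty$. Every DR minimizer $K$ satisfies
$$\min_\theta r\big(\sqrt\gamma F(K,\theta)\big)\ge L\exp\!\big(-1-2nL^2D(\gamma)/p_0\big),$$
where $L>0$ is a Lipschitz constant of $\sqrt\gamma F(K,\cdot)$ for the sup norm on $\mathcal S$.

(c) If $d\le2$ and $A,B,p$ are real analytic near $\mathcal S$, only finitely many admissible $\gamma$ have a marginal minimizer.

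(d) Suppose all minimizers at an admissible $\gamma$ are robust. For $\delta\in(0,1)$ and $M\ge C\log(2/\delta)$, the following holds with probability at least $1-\delta$. Every $\varepsilon$-minimizer $\tilde K$ of $J_{SA}(\cdot|\gamma)$ with $\varepsilon\le1/C$ satisfies
$$J_{DR}(\tilde K|\gamma)-V(\gamma)\le\varepsilon+C\sqrt{\log(2/\delta)/M}.\tag{4}$$

The proof is in the appendix. Unlike the bound in [3], inequality (4) permits large heterogeneity, but its constant is not explicit.

No other choice of density restores the guarantee for all families when $d\ge3$. Indeed, if $\mathcal S$ has Hausdorff dimension above two, Frostman's lemma gives a probability measure $\pi$ on $\mathcal S$ with $\sup_\theta\int\|\theta-\theta_0\|^{-2}\pi(d\theta_0)<\infty$. By Fubini's theorem, statement 1 fails for every $\nu$ with that support.

## IV. Sampling at a Marginal Optimum

We now describe the failure for systems of any dimension.

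**Assumption 1 (Nondegenerate Marginal Optimum).** The support is a box of dimension $d\ge3$, the density $p$ is continuous and positive, and $A,B$ are smooth. The objective $J_{DR}$ has a finite minimum, attained at a unique gain $K^\star$. This gain is marginal, and the following hold.

1. The equality $\rho(F(K^\star,\theta))=1$ holds exactly at vertices $v_1,\ldots,v_s$ of the box. At $v_j$, the spectrum on the unit circle is one simple real eigenvalue or one conjugate pair of simple eigenvalues. Continue one of them smoothly as $\lambda_j(K,\theta)$, and put $g_j=1-\gamma|\lambda_j|^2$.
2. At $(K,\gamma,\theta)=(K^\star,1,v_j)$, the derivatives $a_{j1},\ldots,a_{jd}$ of $g_j$ along the edges leaving $v_j$ are positive.
3. The gradients $N_j=\nabla g_j$ at these points are linearly independent, and $\mathbb E\nabla J(K^\star,\Theta)=\sum_j\mu_jN_j$ with all $\mu_j>0$.

The last condition is the usual constraint qualification together with strict complementarity. Section VI verifies the assumption for a pendulum.

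Write $z=(K,\gamma)$, $z^\star=(K^\star,1)$ and $\delta_j(z)=g_j(z,v_j)$. Define
$$T_j(\theta)=\sum_la_{jl}\,|(\theta-v_j)_l|,\qquad\omega_j=\frac{p(v_j)}{d!\prod_la_{jl}},\qquad H=1+\sum_jT_j^{-2}.$$
The volume formula for a simplex gives $\nu(T_j\le t)\sim\omega_jt^d$ as $t\downarrow0$. In particular $\mathbb EH<\infty$, because $d\ge3$.

**Lemma 5 (Local Structure).** Under Assumption 1, there are a compact neighborhood $U$ of $z^\star$ and disjoint neighborhoods $W_j$ of $v_j$ in $\mathcal S$ with the following properties.

(a) For $z\in U$ and $\theta\notin\bigcup_jW_j$, the cost and its first two derivatives in $K$ are bounded and uniformly continuous.

(b) On $U\times W_j$, the cost is finite exactly when $g_j>0$. It then equals $\hat c_j/g_j$, where $\hat c_j$ is smooth and $c_j:=\hat c_j(z^\star,v_j)\ge1$. Moreover,
$$g_j(z,\theta)=\delta_j(z)+\psi_j(z,\theta)T_j(\theta),\tag{5}$$
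where $\psi_j\in[\frac12,2]$, and $\psi_j\to1$ as $(z,\theta)\to(z^\star,v_j)$.

(c) Within $U$, the DR cost is finite exactly on $U^+=\{z\in U:\text{all }\delta_j(z)\ge0\}$. On $U^+$ we have $\|\nabla J\|\le CH$, the functions $J_{DR}$ and $G=\mathbb E\nabla J$ are continuous, and $G\ne0$.

(d) All $\gamma$ near one are admissible, and their DR minimizers tend to $K^\star$ as $\gamma\to1$. For deterministic $\gamma_M\ge1$ tending to one, $K_M(\gamma_M)\to K^\star$ almost surely.

The proof is in the appendix. The population gradient does not vanish at $K^\star$, whereas the sample gradient vanishes at $K_M$. The next lemma identifies the samples that account for the difference.

Let $i_j$ be the index that minimizes $T_j(\theta_i)$ over $i\le M$, and let $t_j<t_j'$ be the two smallest values. The corners are disjoint, so the point sets $\{M\omega_jT_j(\theta_i)^d\}_i$ converge jointly to independent Poisson processes of unit rate. Consequently,
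$$(M\omega_jt_j^d)_{j\le s}\Rightarrow(E_j)_{j\le s},\tag{6}$$
where the $E_j$ are independent standard exponentials. Also, each $(t_j/t_j')^d$ converges in law to a uniform variable on $(0,1)$.

**Lemma 6 (Condensation).** Suppose Assumption 1 holds. Let $\gamma_M\ge1$ tend to one, and put $z_M=(K_M(\gamma_M),\gamma_M)$. Then, in probability,
$$\sqrt M\,g_j(z_M,\theta_{i_j})\to\sqrt{c_j/\mu_j},\qquad\delta_j(z_M)/t_j\to-1.\tag{7}$$

*Proof.* We first treat the samples other than $i_1,\ldots,i_s$. Fix $\beta\in(0,\frac14)$, and work on the event that $t_j\le(1-3\beta)t_j'$ for every $j$. Its limiting probability tends to one as $\beta\downarrow0$. We also discard events whose probability tends to zero.

The sample $\theta_{i_j}$ has finite cost at $z_M$, so (5) gives $\delta_j(z_M)>-(1+\beta)t_j$. Consider any other sample $\theta_i\in W_j$. In a sufficiently small fixed neighborhood of $v_j$ we have $\psi_j\ge1-\beta$, and therefore
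$$g_j(z_M,\theta_i)\ge\big[1-\beta-(1+\beta)(1-3\beta)\big]T_j(\theta_i)\ge\beta T_j(\theta_i).$$
In the rest of $W_j$, the function $T_j$ is bounded below, so $g_j\ge T_j/4$. Hence for all $i\notin\{i_1,\ldots,i_s\}$,
$$\|\nabla J(z_M,\theta_i)\|\le\frac{CH(\theta_i)}{\beta^2},\qquad\|\nabla^2J(z_M,\theta_i)\|\le\frac{CH(\theta_i)}{\beta^3\min_jt_j}.\tag{8}$$

Fix $t>0$. By uniform continuity and the law of large numbers, the contribution to $\nabla J_{SA}(z_M)$ from samples with $\min_jT_j\ge t$ tends to $\mathbb E[\nabla J(z^\star,\Theta);\min_jT_j\ge t]$. By (8), the remaining nonextreme samples contribute at most $C\beta^{-2}\mathbb E[H;\min_jT_j<t]+o(1)$ in norm. Letting $t\downarrow0$ and then $\beta\downarrow0$ yields
$$\frac1M\sum_{i\notin\{i_1,\ldots,i_s\}}\nabla J(z_M,\theta_i)\to\sum_j\mu_jN_j\quad\text{in probability.}$$

Now put $\tilde g_j=g_j(z_M,\theta_{i_j})$, which tends to zero. Differentiating $J=\hat c_j/g_j$ gives
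$$\nabla J(z_M,\theta_{i_j})=-c_j\tilde g_j^{-2}\big(N_j+o_P(1)\big).$$
The equation $\nabla J_{SA}(z_M)=0$ therefore becomes
$$\sum_j\frac{c_j}{M\tilde g_j^2}\big(N_j+o_P(1)\big)=\sum_j\mu_jN_j+o_P(1).$$
Linear independence implies $c_j/(M\tilde g_j^2)\to\mu_j$, which is the first limit.

Since $d>2$, this limit and (6) give $\tilde g_j/t_j\to0$. The second limit then follows from (5). ∎

**Theorem 2 (Failure of the Sample Average).** Under Assumption 1, the following hold.

(a) For every $\gamma$ sufficiently close to one, all DR minimizers are marginal, and almost surely $J_{DR}(K_M(\gamma)|\gamma)=\infty$ for all large $M$.

(b) For $K_M=K_M(1)$,
$$M\,\nu\{\theta:\rho(F(K_M,\theta))\ge1\}\Rightarrow\operatorname{Gamma}(s,1).$$

(c) In probability,
$$\frac{J(K_M,\theta_{i_j})}{\sqrt M}\to\sqrt{c_j\mu_j},\qquad\frac{\nabla J(K_M,\theta_{i_j})}M\to-\mu_jN_j,$$
$$\frac{\nabla^2J_{SA}(K_M)}{\sqrt M}\to2\sum_j\sqrt{\mu_j^3/c_j}\;N_j\otimes N_j .$$

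*Proof.* (a) By Lemma 5(d), the minimizers for $\gamma$ near one lie in the interior of $U$, and hence in $U^+$. A robust minimizer would satisfy $G=0$, which Lemma 5(c) excludes.

On the compact set $U^+$, the gradient is continuous in $z$ for almost every $\theta$ and is dominated by $CH$. The uniform strong law gives $\sup_{U^+}\|\nabla J_{SA}-G\|\to0$ almost surely. Eventually, $U^+$ therefore contains no stationary point of $J_{SA}$. By Lemma 3, $(K_M(\gamma),\gamma)$ eventually lies in $U\setminus U^+$, where the DR cost is infinite.

(b) By (5), the unstable systems are those in some $W_j$ with $\psi_jT_j\le-\delta_j(z_M)$. On this set $\psi_j\to1$ uniformly. By (7), its measure is $\sum_j\omega_jt_j^d(1+o_P(1))$. Apply (6).

(c) The first two limits follow from (7) and $J=\hat c_j/g_j$. By (8), the nonextreme samples contribute $O_P(M^{1/d})=o_P(\sqrt M)$ to the Hessian. Sample $i_j$ contributes $2c_jM^{-1}\tilde g_j^{-3}(N_j\otimes N_j+o_P(1))$. Substitute (7). ∎

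The probability of instability thus tends to zero at a rate that depends only on the number of contacts, while the expected cost is infinite.

Part (c) also affects optimization. The ratio of the largest sample cost to the average is of order at least $\sqrt M$, whereas the scenario boundedness lemma of [3] bounds it by two under small heterogeneity. For any fixed stepsize, $K_M$ is an unstable fixed point of gradient descent with probability tending to one.

## V. Annealing Past One

The annealing scheme of [3] stops when the discount factor reaches its target. Continuing slightly further creates a stability margin that covers the gaps between samples.

**Theorem 3 (Annealing Past the Target).**

(a) Let $\nu$ have a density bounded below on a box of any dimension $d$, and consider any family. Let $\gamma$ be an admissible point at which $V$ is differentiable, as almost every admissible point is. Put $\epsilon_M=M^{-\alpha}$, where $0<\alpha<1/(n\max\{d,6\})$. Almost surely, for all large $M$, the gain $K_M(\gamma+\epsilon_M)$ is robust at $\gamma$ and
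$$J_{DR}\big(K_M(\gamma+\epsilon_M)\,|\,\gamma\big)\le V(\gamma)+C\epsilon_M .$$

(b) Suppose Assumption 1 holds. Let $0\le\epsilon_M\to0$ with $M^{1/d}\epsilon_M\to u\in[0,\infty]$. Then
$$\mathbb P\big\{J_{DR}(K_M(1+\epsilon_M))<\infty\big\}\to\prod_{j=1}^s\big(1-e^{-\omega_ju^d}\big).$$
The cost converges in probability to $V(1)$ if and only if $u=\infty$.

*Proof.* (a) Write $\epsilon=\epsilon_M$ and $\tilde K=K_M(\gamma+\epsilon)$. Fix a gain that is robust at some $\gamma_1>\gamma$. Comparing with this gain and using (2), all sample and population minimizers at discount factors up to $\gamma_1$ lie in a fixed ball $\mathcal B$.

A union bound over a grid and the Borel–Cantelli lemma show that the samples eventually form a $C(\log M/M)^{1/d}$-net of the box. Elsner's inequality [20] states that
$$|\rho(F)-\rho(F')|\le(\|F\|+\|F'\|)^{1-1/n}\|F-F'\|^{1/n}.$$
Since $\alpha<1/(nd)$, it follows that
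$$\bar\rho(\tilde K)\le(\gamma+\epsilon)^{-1/2}+o(\epsilon)\le(\gamma+\epsilon/2)^{-1/2}.$$

For $\gamma'\in\{\gamma,\gamma+\epsilon\}$, consider the gains $K\in\mathcal B$ with $(\gamma'+\epsilon/2)\bar\rho(K)^2\le1$. Cramer's rule bounds the resolvent of $\sqrt{\gamma'}F$ on the unit circle by $C\epsilon^{-n}$. By Parseval's identity and the resolvent identity, the cost on this set is bounded by $C\epsilon^{-2n}$ and is $C\epsilon^{-3n}$-Lipschitz in $K$. Hoeffding's inequality on an $M^{-1}$-net then shows that, almost surely for large $M$,
$$|J_{SA}(K|\gamma')-J_{DR}(K|\gamma')|\le C\epsilon^{-2n}\sqrt{\log M/M}+C\epsilon^{-3n}/M=o(\epsilon)$$
uniformly on this set.

Let $K'$ minimize $J_{DR}(\cdot|\gamma+2\epsilon)$. The last estimate applies to $(\tilde K,\gamma)$ and to $(K',\gamma+\epsilon)$. Using monotonicity in the discount factor,
$$J_{DR}(\tilde K|\gamma)\le J_{SA}(\tilde K|\gamma+\epsilon)+o(\epsilon)\le J_{SA}(K'|\gamma+\epsilon)+o(\epsilon)\le V(\gamma+2\epsilon)+o(\epsilon).$$
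Differentiability of $V$ completes the proof.

(b) Put $\gamma_M=1+\epsilon_M$. The definition of $\delta_j$ and Lemma 6 give
$$\gamma_M\,\delta_j(K_M(\gamma_M),1)=\epsilon_M+\delta_j(z_M)=\epsilon_M-t_j(1+o_P(1)).$$
By Lemma 5(c), the undiscounted cost is finite exactly when all these quantities are nonnegative. The limit follows from (6). If $u=\infty$, convergence of the cost follows from Lemma 5(d) and continuity on $U^+$. ∎

## VI. The Inverted Pendulum

We take the pendulum of [3] and include a motor gain $\eta$:
$$A=\begin{bmatrix}1&h\\10h/\ell&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\h\eta/(m\ell^2)\end{bmatrix},\qquad h=0.01,\quad Q=I,\quad\gamma=1 .$$

**Theorem 4 (Two Parameters Versus Three).**

(a) Let $\eta=1$, and let $(m,\ell)$ be uniform on any compact rectangle in $(0,\infty)^2$ that admits a robust gain. Then every DR minimizer is robust, and (4) holds.

(b) Let $m,\ell,\eta$ be independent and uniform on $[0.4,1.6]$. Robust gains exist, but the unique DR minimizer is the marginal gain
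$$K^\star=-\begin{bmatrix}64&8.315\end{bmatrix}.$$
Assumption 1 holds with $s=2$. Hence almost surely $J_{DR}(K_M)=\infty$ for all large $M$, and $M$ times the probability of instability converges in law to $\operatorname{Gamma}(2,1)$.

The proof is in the appendix, and the entries of $K^\star$ are exact. This gain leaves an eigenvalue at $+1$ for the heaviest and longest pendulum with the weakest motor. It leaves an eigenvalue at $-1$ at the opposite corner of the box.

## VII. Discussion

- **Exceptional discount factors:** Theorem 1 excludes a null set, which is finite in the analytic setting of Corollary 1(c). The condition $D(1)<\infty$ ensures that $\gamma=1$ is not exceptional, and Theorem 4(a) treats the pendulum directly. We have not characterized the exceptional set in general.
- **Other contacts:** The limit laws assume contact at vertices. Contact along a face, or on the boundary of an ellipsoid, changes the volume exponent and is not analyzed here.
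- **Algorithms:** Our results concern minimizers and do not show that policy gradient finds them under large heterogeneity. Any such analysis must handle the $\sqrt M$ curvature in Theorem 2. Stochastic gradient methods face a related obstacle. Near $v_j$, the gradient at $K^\star$ has size of order $T_j^{-2}$, so its variance is infinite when $d=3$ or $4$.

## VIII. Conclusion

For almost every admissible discount factor, optimality for the DR objective makes the inverse stability radius square integrable. With two uniformly randomized parameters, this forces stability on the whole support. With three it does not, and exact minimization of the sample average can give infinite expected cost at every large sample size. A small additional step in the discount schedule restores consistency.

## References

[1] J. Tobin et al., "Domain randomization for transferring deep neural networks from simulation to the real world," IROS, 2017.

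[2] N. W. Hagood, *Cost Averaging Techniques for Robust Control of Parametrically Uncertain Systems*, Ph.D. thesis, MIT, 1991.

[3] T. Fujinami, B. D. Lee, N. Matni, G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371.

[4] J. Perdomo, J. Umenberger, M. Simchowitz, "Stabilizing dynamical systems via policy gradient methods," NeurIPS, 2021.

[5] A. Nguyen-Le, N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197.

[6] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300.

[7] A. Pasdar, F. Adib Yaghmaie, "Policy iteration for domain randomized linear quadratic systems," arXiv:2609.04794.

[8] H. Modares, "Data-driven LQR with uncertainty refinement and domain randomization, Part II," arXiv:2610.33795.

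[9] R. P. Liu, "On feasibility of sample average approximation solutions," arXiv:1904.00137.

[10] R. Chen, J. Luedtke, "On sample average approximation for two-stage stochastic programs without relatively complete recourse," arXiv:1912.13078.

[11] H. Lam, F. Li, "General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension," arXiv:2103.01324.

[12] M. C. Campi, S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 2008.

[13] R. L. Smith, "Maximum likelihood estimation in a class of nonregular cases," *Biometrika*, 1985.

[14] S. Janson, "Simply generated trees, conditioned Galton–Watson trees, random allocations and condensation," *Probab. Surveys*, 2012.

[15] J. O. Lee, K. Schnelli, "Extremal eigenvalues and eigenvectors of deformed Wigner matrices," *Probab. Theory Related Fields*, 2016.

[16] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Math.*, 1988.

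[17] S. Boyd, J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, 1987.

[18] D. Hinrichsen, A. J. Pritchard, *Mathematical Systems Theory I*, Springer, 2005.

[19] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, 1949.

[20] L. Elsner, "An optimal bound for the spectral variation of two matrices," *Linear Algebra Appl.*, 1985.

[21] G. Comte, J.-M. Lion, J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, 2000.

[22] L. van den Dries, C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, 1994.

## Appendix

### A. Proof of Lemma 3

By lower semicontinuity and (2), there is $\Delta>0$ such that $J_{DR}>V+2\Delta$ outside $O$. Gains with $\|K\|_F^2>V+\Delta$ satisfy the required inequality by (2). The remaining gains outside $O$ form a compact set.

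For each such $K$, the bounded functions
$$\theta\mapsto\min\Big\{k,\inf_{\|K'-K\|\le1/k}J(K',\theta|\gamma)\Big\}$$
increase to $J(K,\theta|\gamma)$ as $k\to\infty$. One of them therefore has mean greater than $V+2\Delta$. Cover the compact set by finitely many of the corresponding open balls, and apply Hoeffding's inequality to each function. This proves the probability bound.

The last assertion follows from the Borel–Cantelli lemma and the strong law at a fixed DR minimizer. ∎

### B. Proof of Corollary 1

(a) Apply Lemma 4 with $\phi$ equal to one quarter of the mean of the coordinates of $\theta$. Its inverse square is integrable when $d\ge3$.

(b) Let the minimum radius $r_0$ be attained at $\theta_0$. For $t\le1$ we have $\mathbb P(\|\Theta-\theta_0\|_\infty\le t)\ge p_0t^2$. Hence (3) gives
$$4nD(\gamma)\ge p_0\int_0^1\frac{2t\,dt}{(r_0+Lt)^2}\ge\frac{2p_0}{L^2}\Big(\log\frac L{r_0}-1\Big).$$
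Rearranging proves the bound.

(c) We use the following result of [21]. In a globally subanalytic family of sets, the locus of finite volume is globally subanalytic, and on that locus the volume is a polynomial in globally subanalytic functions and their logarithms.

Apply this, with parameters $(K,\gamma)$, to the set of unstable $\theta$ and to the region under the graph of $pJ$ over the stable $\theta$. It follows that $J_{DR}$ is definable in $\mathbb R_{\mathrm{an,exp}}$. So is the set of admissible $\gamma$ with a marginal minimizer. This structure is o-minimal [22], so that set is a finite union of points and intervals. It is null by (b), and hence finite.

(d) In Lemma 3, choose $O$ with compact closure consisting of robust gains. On this closure, $J$ is bounded and Lipschitz in $K$, uniformly in $\theta$. Dudley's entropy bound and the bounded differences inequality give
$$\sup_O|J_{SA}-J_{DR}|\le C\sqrt{\log(2/\delta)/M}$$
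with probability at least $1-\delta/2$.

For $M\ge C\log(2/\delta)$, this deviation is below $\Delta/2$, and the event of Lemma 3 has probability at least $1-\delta/2$. On both events, every $\varepsilon$-minimizer with $\varepsilon\le\Delta/2$ lies in $O$. Its excess cost is at most $\varepsilon$ plus twice the deviation. ∎

### C. Proof of Lemma 5

Take $W_j=\{T_j\le t_0\}$ with $t_0$ small, and then take $U$ small. Outside these corners, the spectrum of $\sqrt\gamma F$ stays in a disc of radius less than one. This gives (a).

Within $W_j$, the same is true of all eigenvalues except $\sqrt\gamma\lambda_j$ and its conjugate. Split $F$ by its smooth spectral projections and sum (1). The terms involving the remaining spectrum have smooth sums. For nonreal $\lambda_j$, the terms $(\gamma\lambda_j^2)^t$ also sum to a function that extends smoothly, because $\gamma\lambda_j^2\ne1$. The only singular term is a smooth multiple of $1/g_j$. Hence $g_jJ$ extends smoothly, and (2) gives $c_j\ge1$.

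Integrating the $\theta$-derivative of $g_j$ along the segment from $v_j$ to $\theta$ gives (5), since all $a_{jl}$ are positive. This proves (b).

If some $\delta_j(z)<0$, a set of positive measure is unstable. On $U^+$ we have $g_j\ge T_j/2$, so $J+\|\nabla J\|\le CH$. Dominated convergence gives continuity of $J_{DR}$ and $G$. Since $G(z^\star)=\sum_j\mu_jN_j\ne0$, shrinking $U$ proves (c).

For (d), choose $X$ with $\langle N_j,X\rangle=1$ for all $j$. For small $t>0$, the gain $K^t=K^\star+tX$ is robust, and $J_{DR}(K^t)\to V(1)$ as $t\downarrow0$. It follows that factors near one are admissible and that $\limsup_{\gamma\to1}V(\gamma)\le V(1)$. By (2), lower semicontinuity and uniqueness, their minimizers tend to $K^\star$.

Finally, for fixed $t$, almost surely
$$J_{SA}(K_M(\gamma_M)|1)\le J_{SA}(K^t|\gamma_M)\to J_{DR}(K^t).$$
Taking $t$ small and applying Lemma 3 at $\gamma=1$ gives $K_M(\gamma_M)\to K^\star$. ∎

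### D. Proof of Theorem 4

*Cost formula.* Write $K=-[k_1\ \ k_2]$, and set
$$\iota=\frac{m\ell^2}\eta,\qquad\tau=\frac{10m\ell}\eta,\qquad\xi=k_1-\tau,\qquad b=\frac{hk_2}\iota,\qquad q=\frac{h^2\xi}\iota .$$
The characteristic polynomial is $\chi(z)=(z-1)^2+b(z-1)+q$. By the Jury test, stability is equivalent to positivity of
$$q=\chi(1),\qquad f=\chi(-1)=4-2b+q,\qquad e=1-\chi(0)=b-q .$$
These three quantities are affine in $K$ and satisfy $q+f+2e=4$.

For a real polynomial $\pi$ of degree at most one, the Yule–Walker equations give
$$\|\pi/\chi\|_{\mathcal H_2}^2=\frac1{2e}\Big(\frac{\pi(1)^2}q+\frac{\pi(-1)^2}f\Big).$$
Up to sign, the six numerators from the noise to the state and input are
$$z-1+b,\quad h,\quad q/h,\quad z-1,\quad k_1(z-1)+b\tau,\quad k_2(z-1)+hk_1 .$$
Let $P_\pm\ge h^2$ be the sums of their squares at $z=\pm1$. Then
$$J=\frac1{2e}\Big(\frac{P_+}q+\frac{P_-}f\Big).\tag{9}$$

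*Proof of (a).* Let $K$ be a minimizer, let $K'$ be robust, and put $K^t=(1-t)K+tK'$. Along this segment, each of $e,q,f$ is at least $1-t$ times its initial value, and $P_\pm$ grows by a factor of at most $1+Ct$. Thus $J(K^t,\theta)\le(1+Ct)J(K,\theta)$ for $t\le\frac12$.

At $K'$, the quantities $e,q,f$ are bounded below by a positive constant. Differentiating (9) therefore gives, for almost every $\theta$,
$$-\partial_tJ(K^t,\theta)\big|_{t=0}\ge C^{-1}\min\{e,q,f\}^{-2}-CJ(K,\theta).$$
The quotients $(J(K,\theta)-J(K^t,\theta))/t$ have nonpositive means and the integrable lower bound $-CJ(K,\theta)$. Fatou's lemma yields $\mathbb E\min\{e,q,f\}^{-2}<\infty$. On a rectangle, a Lipschitz function with this property has no zero. Hence $K$ is robust, and Corollary 1(d) applies.

*Proof of (b).* We use the coordinates $(k_1,\kappa)$, where $\kappa=k_2-k_1/200$. Put
$$\zeta=k_2-h\xi=\kappa-k_1/200+\tau/100 .$$
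Then $e=h\zeta/\iota$ and $f=4-0.001/\ell-0.02\kappa/\iota$. Formula (9) becomes $2hJ=Z/\zeta$, where
$$Z=\frac{k_2^2(1+\tau^2)+\iota^2(1+k_1^2)}\xi+\xi+\frac{4\iota}fY,$$
$$Y=\Big(k_1-\frac{k_2}{20\ell}\Big)^2+\kappa^2+\Big(\frac{h\xi}{2\iota}\Big)^2+\Big(1-\frac b2\Big)^2+1+\frac{h^2}4 .$$
On the box, $1\le\tau\le64$ and $0.04\le\iota\le0.16\tau$. A finite DR cost requires $\xi,f\ge0$ everywhere, that is,
$$k_1\ge64,\qquad\kappa\le7.995.\tag{10}$$
The gain $K^\star$ is the corner of this region.

*Step 1: moments.* Direct integration gives $1.29\le\mathbb E\iota\le1.30$ and $\mathbb E\tau^2=196$. For $X$ uniform on $[0.4,1.6]$ and $j\ge2$,
$$\mathbb E(X/1.6)^j\le\frac4{3(j+1)},\qquad\mathbb E(0.4/X)^j\le\frac1{3(j-1)} .$$
Under (10), it follows that
$$\mathbb E\frac{\tau^2}{\xi^2}\le\sum_{j\ge2}(j-1)\,\mathbb E(\tau/64)^j\le\frac{16}{27}\sum_{j\ge2}\frac1{(j+1)^2}<0.235 .$$
Since $1/\xi\le(1+\tau/\xi)/64$, we also have $\mathbb E\xi^{-2}<0.001$.

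Next put $\sigma=0.04/\iota$. Then $f\ge3.9975(1-\sigma)$ and $\mathbb E\sigma<0.073$, so
$$\mathbb E(1-\sigma)^{-2}\le1+0.146+\sum_{j\ge2}\frac4{27(j-1)(2j-1)}<1.27 .$$
Also, $4\iota/f=\iota+(2h\kappa+h^2\tau)/f\le\iota+0.17/f$. With the Cauchy–Schwarz inequality, these bounds give
$$\mathbb E\frac{1+\tau^2}{\xi^2}\le0.24,\qquad\mathbb E\frac{1+\tau^2}\xi\le7,\qquad\mathbb Ef^{-2}\le0.08,\qquad\mathbb E\frac{4\iota}f\le1.35.\tag{11}$$

*Step 2: localization.* At $K^\star$, the first numerator of $Z$ is at most $175(1+\tau^2)$. Moreover $Y\le4225$ and $\zeta\ge7.685$. Hence
$$2hJ_{DR}(K^\star)\le\frac{175\cdot7+63+1.35\cdot4225}{7.685}<911 .$$

Any gain with finite DR cost satisfies $f<4$ and $0<\zeta\le k_2\le8+k_1/200\le0.13k_1$ almost surely. Thus $Y\ge0.967k_1^2$, and $2hJ_{DR}\ge1.24k_1^2/k_2$. A minimizer must therefore satisfy $k_1^2\le735k_2$. Together with (10), this places it in the rectangle
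$$64\le k_1\le80,\qquad5\le\kappa\le7.995 .$$
On this rectangle, $k_2\le8.4$, $b\le2.1$, $4.6\le\zeta\le8.32$ and $3960\le Y\le6570$.

*Step 3: monotonicity.* On the rectangle, differentiation gives $\partial_\kappa Y\le17$ and $\partial_{k_1}Y\ge125$. We also have $\partial_\kappa(4\iota/f)=0.08/f^2$ and $\partial_{k_1}f=0$. Hence
$$\partial_\kappa Z\le17\,\frac{1+\tau^2}\xi+17\,\frac{4\iota}f+\frac{0.08\cdot6570}{f^2},\qquad\partial_{k_1}Z\ge125\,\iota-235\,\frac{1+\tau^2}{\xi^2}.$$
By (11), the first upper bound has mean at most $185$. Using $\partial_\kappa\zeta=1$, $\partial_{k_1}\zeta<0$ and $Z\ge3960\,\iota$, we obtain
$$\mathbb E\,\partial_\kappa(2hJ)\le\frac{185}{4.6}-\frac{1.29\cdot3960}{8.32^2}<-33,$$
$$\mathbb E\,\partial_{k_1}(2hJ)\ge\frac{125\cdot1.29}{8.32}-\frac{235\cdot0.24}{4.6}>7 .$$
The derivatives are dominated by a multiple of $1+(64-\tau)^{-2}+(1-\sigma)^{-2}$, which justifies differentiation under the expectation. So $K^\star$ is the unique minimizer. The interior points of the rectangle are robust.

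*Step 4: nondegeneracy.* At $K^\star$ we have $e>0$ on the whole box. The quantity $q$ vanishes only at $v_1=(1.6,1.6,0.4)$, and $f$ vanishes only at $v_2=(0.4,0.4,1.6)$. At these vertices one root is $+1$ or $-1$, respectively, and the other has modulus $|1-e|<1$.

Factoring $\chi(\pm1)$ shows that, at $\gamma=1$, the functions $g_1$ and $g_2$ are locally positive smooth multiples of $\xi$ and $f$. Each has positive derivatives along all three edges leaving its vertex.

Finally, $N_1$ and $N_2$ are positive multiples of $\nabla k_1$ and $-\nabla\kappa$. They are linearly independent, and Step 3 gives $\mu_1,\mu_2>0$. Assumption 1 holds with $s=2$, and Theorem 2 gives the remaining claims. ∎
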